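# Optimal uniform rates for the generalized regression function with a surrogate scalar response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function on a semi-metric space is estimated from $N$ observations of a surrogate response, of which only $n$ carry the true response. We construct an estimator whose uniform almost complete rate contains neither the entropy factor nor the surrogate bandwidth factor of the rate of Boumahdi, Ouassou and Rachdi. When the link between the two responses is Hölder, the rate can be polynomially faster than any rate attainable from the validation sample alone. Under regularity conditions we prove a matching minimax lower bound, logarithms included, for every $N\ge n$ and every residual noise level $\sigma\in[0,1]$. Not knowing the link replaces $\sigma^2$ by $\sigma^2+\delta_n^2$, where $\delta_n$ is the error of noiseless interpolation of the link.

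**Keywords:** *surrogate response; functional variable; almost complete convergence; minimax rate; small ball probability; semi-metric space.*

**2010 MSC:** 62G08, 62G20

## 1. Introduction

Let $X$ take values in a semi-metric space $(\mathcal F,d)$, let $Y$ be a real response and let $\varphi$ be a known Borel function. The object of interest is
$$m(x)=\mathbb E[\varphi(Y)\mid X=x].$$
When $Y$ is costly to measure, a surrogate $\tilde Y$ is recorded on $N$ units and $Y$ only on a validation set of $n$ units. This design was studied by Pepe (1992) [2], and in nonparametric regression by Wang (2006) [3] and Ibrahim et al. (2020) [4].

For a kernel imputation estimator $\hat m_R$ with bandwidths $h,b$ and a $\beta$-Hölder function $m$, the main theorem of Boumahdi, Ouassou and Rachdi (2023) [1] states a bound with leading terms
$$\sup_{x\in S_{\mathcal F}}|\hat m_R(x)-m(x)|=O(h^\beta)+O_{a.co.}\left(\sqrt{\frac{\psi_{S_{\mathcal F}}(\log n/n)}{n\,\phi(h)\,\phi(b)}}\right).\tag{1}$$
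Here $\phi$ is the small ball function and $\psi_{S_{\mathcal F}}$ is the entropy of a set $S_{\mathcal F}\subset\mathcal F$. This is slower than the rate that Ferraty et al. (2010) [6] give for the validation sample alone (see also [5, 7]). It also does not improve with the quality of the surrogate, although the simulations of [1] show a gain.

More is known for Euclidean covariates. Wang, Rotnitzky and Lin (2010) [8] and Sui et al. (2026) [9] reduce the pointwise variance by means of auxiliary variables or predictions. Xia and Wainwright (2024) [10] bound the prediction risk of imputation methods. The closest minimax result is that of Su, Zhou and Huang (2026) [11], who find the $L^2$ rate up to logarithms at a fixed noise level.

The objective of this paper is the exact uniform rate as a function of $n$, $N$ and the size $\sigma$ of the noise that remains in $\varphi(Y)$ once $(X,\tilde Y)$ is known. Suppose, for example, that $\phi(r)\asymp r^\kappa$, that $\tilde Y$ has a conditional density bounded above and below, and that the link $\mathbb E[\varphi(Y)\mid X=x,\tilde Y=s]$ is $\alpha$-Hölder in $x$ and $\gamma$-Hölder in $s$. For the exponents covered by Theorem 2, the minimax rate is
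$$\left(\frac{\log n}{N}\right)^{\frac{\beta}{2\beta+\kappa}}+\left(\frac{(\sigma^2+\delta_n^2)\log n}{n}\right)^{\frac{a}{2a+\kappa}},\qquad a=\max(\alpha,\beta),\quad \delta_n\asymp n^{-\frac{\alpha\gamma}{\alpha+\kappa\gamma}}.\tag{2}$$

Several ingredients are borrowed. Correcting an imputation by validation residuals is the augmentation principle of Robins, Rotnitzky and Zhao [12], also used in prediction-powered inference [13]. The median of means is classical [17]. For a single integral, nearest neighbour control variates are studied by Leluc et al. [14], and Blanchet et al. [15] find a transition between noise and interpolation error. Integrals depending on a parameter, with freely chosen nodes, are treated by Heinrich and Sindambiwe [16]. To our knowledge, the rate (2) and the multiscale argument showing that $\delta_n$ is unavoidable are new.

Section 2 defines the estimator, Section 3 states the results and Section 4 gives examples. The proofs of the theorems are in Sections 5 and 6.

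## 2. Estimation procedure

The space $\mathcal F$ is separable, $B(x,r)$ is a closed ball and $\mu$ is the law of $X$. Put
$$Z=\varphi(Y),\qquad W=(X,\tilde Y),\qquad g(W)=\mathbb E[Z\mid W],\qquad \xi=Z-g(W).$$
The pairs $(W_i,Z_i)$, $1\le i\le N$, are i.i.d. Every $W_i$ is observed, and $Z_i$ is observed for $i$ in a fixed set $V$ of size $n$.

The estimator uses bandwidths $h\le h'$, an integer $1\le k\le n/2$, and the function $\phi$ and constant $L$ of Section 3. Write
$$\ell=\log\big(n/\phi(h)\big).$$

*Pilot.* Reserve a set $V_0\subset V$ of $\lfloor n/2\rfloor$ units. Given $(x,s)$, take the $k$ units of $V_0$ whose covariates are nearest to $x$, and among them the unit whose surrogate is nearest to $s$. Ties are broken by index. Let $\hat g(x,s)$ be the value $Z_i$ of this unit, truncated to $[-L,L]$.

*Blocks.* Let $q$ be the smallest odd integer with $q\ge16\ell$. From the other units form $q$ disjoint blocks. Each contains $n_1=\lfloor n/(2q)\rfloor$ validated units and $\lfloor (N-n)/q\rfloor$ non-validated units. Let $N_1$ be the size of a block.

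*Weights.* Cut $[0,1]$ into $J=\lceil N_1\phi(h)\rceil$ equal intervals, and extend the extreme ones so that they cover $\mathbb R$. Fix $z\in S_{\mathcal F}$ and a block $\mathcal A$. For each interval $I$ put
$$K_I=\#\{i\in\mathcal A: W_i\in B(z,h)\times I\},\qquad K'_I=\#\{i\in\mathcal A: W_i\in B(z,h')\times I\},$$
and let $K=\sum_IK_I$. Set $w_i=K_I/(KK'_I)$ if $W_i\in B(z,h')\times I$. Set $w_i=0$ if $X_i\notin B(z,h')$ or $K=0$. These post-stratification weights give the large ball the surrogate histogram of the small ball. Define
$$T_{\mathcal A}(z)=\sum_{i\in\mathcal A}w_i\,\hat g(W_i)+\frac{N_1}{n_1}\sum_{i\in\mathcal A\cap V}w_i\big(Z_i-\hat g(W_i)\big).$$

*Aggregation.* Let $\mathcal Z$ be a maximal subset of $S_{\mathcal F}$ with pairwise distances greater than $2h$, and let $z(x)$ be a point of $\mathcal Z$ nearest to $x$. The estimator is
$$\hat m(x)=\operatorname{median}_{\mathcal A}\ T_{\mathcal A}\big(z(x)\big).$$

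## 3. Some asymptotic properties

Both $N\ge n$ and $\sigma\in[0,1]$ may depend on $n$ in an arbitrary way. We fix $\eta>0$, $L\ge2$ and $\alpha,\beta,\gamma\in(0,1]$. The closed $\eta$-neighbourhood of $S_{\mathcal F}$ is $S^\eta_{\mathcal F}$, and $\|f\|=\sup_{S_{\mathcal F}}|f|$. The positive constants $c,C$ depend only on the constants in the hypotheses. Inequalities are understood for $n$ large enough.

**Definition 1** ([5]). *We write $U_n=O_{a.co.}(t_n)$ if $\sum_nP(|U_n|>Ct_n)<\infty$ for some $C$.*

**Definition 2.** *The entropy $\psi_{S_{\mathcal F}}(r)$ is the logarithm of the least number of open balls of radius $r$ that cover $S_{\mathcal F}$.*

The following hypotheses will be used.

**(H1)** There is a continuous nondecreasing $\phi:(0,1]\to(0,1]$ such that $\mu(B(x,r))\ge\phi(r)$ for $x\in S_{\mathcal F}$ and $r\in(0,1]$.

**(H2)** For $x,x'\in S^\eta_{\mathcal F}$, we have $|m(x)-m(x')|\le L\,d(x,x')^\beta$ and $\mathbb E[Z^2\mid X=x]\le L^2$.

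**(H3)** For $x\in S^\eta_{\mathcal F}$, the law of $\tilde Y$ given $X=x$ is carried by $[0,1]$ and has a density there with values in $[1/L,L]$. On $S^\eta_{\mathcal F}\times[0,1]$ we have $|g|\le L$ and
$$|g(x,s)-g(x',s')|\le L\big(d(x,x')^\alpha+|s-s'|^\gamma\big).$$

**(H4)** $\mathbb E[|\xi|^j\mid W]\le j!\,\sigma^j$ for every integer $j\ge2$.

**(H5)** There are $C_0,\kappa_1,\kappa_2>0$ such that, for $x\in S^\eta_{\mathcal F}$ and $r,t\in(0,1]$,
$$\phi(r)\le\mu(B(x,r))\le C_0\phi(r),\qquad C_0^{-1}t^{\kappa_2}\le\frac{\phi(tr)}{\phi(r)}\le C_0t^{\kappa_1}.$$

**(H6)** $\liminf_{r\to0}\psi_{S_{\mathcal F}}(r)/\log(1/r)>0$.

The density bounds in (H3) play the role of the product condition in (H1) of [1], and (H5) replaces (H5a) of [1]. To check (H5), one may first replace $\mathcal F$ by the support of $\mu$.

Hypothesis (H6) is used only for the lower bound, and it follows from (H6) of [1]. Indeed, the terms of the convergent series in that hypothesis are eventually nonincreasing, hence $o(1/n)$. This gives
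$$\psi_{S_{\mathcal F}}(\log n/n)\ge c\log n.\tag{3}$$

Under (H5), put $a=\max(\alpha,\beta)$ and define $\delta_n,u_n,v_n\in(0,1)$ as the unique solutions of
$$n\,\phi(\delta_n^{1/\alpha})\,\delta_n^{1/\gamma}=1,\tag{4}$$
$$N\phi(u_n^{1/\beta})\,u_n^2=\log n,\qquad n\,\phi(v_n^{1/a})\,v_n^2=(\sigma^2+\delta_n^2)\log n.\tag{5}$$
Since $cr^{\kappa_2}\le\phi(r)\le1$, we have
$$\delta_n\ge n^{-1},\qquad v_n\ge n^{-3/2},\qquad \max(\delta_n,u_n,v_n)\le n^{-c}.\tag{6}$$

**Theorem 1.** *Let $h\le h'\to0$, $\ell=o(n)$ and $\ell=o(N\phi(h))$. Put $\Lambda=0$ if $h'=h$, and $\Lambda=h'^\alpha+(\ell/(N\phi(h)))^\gamma$ otherwise. With probability at least $1-2n^{-2}$,*
$$\|\hat m-m\|\le C\left(h^\beta+\Lambda+\sqrt{\frac{\ell}{N\phi(h)}}+\tau\sqrt{\frac{\ell}{n\,\phi(h')}}\right)\tag{7}$$
*in each of the following cases:*

*(a) (H1)–(H2) hold, $h'=h$ and $\tau=1$;*

*(b) (H1)–(H4) hold and $\tau=1$;*

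*(c) (H1)–(H5) hold, $\ell=O(\log n)$, $k=\lfloor\delta_n^{-1/\gamma}/5\rfloor$ and $\tau=\sigma+\delta_n$.*

*In particular, (7) is a rate of almost complete convergence.*

For the minimax statement take $\varphi(y)=y$ and fix $\mu$. Let $\mathcal P_\sigma$ be the set of laws of $(X,\tilde Y,Y)$ with $X\sim\mu$ that satisfy (H2)–(H4).

**Theorem 2.** *Assume (H1), (H5) and (H6). Put $r_n=\max(u_n,v_n)$ and $D=\kappa_1/\alpha+1/\gamma$.*

*(i) Suppose that $\alpha\le\beta$, or $\gamma\ge1/2$, or $N\phi(r_n^{1/\beta})r_n^{1/\gamma}\ge\log n$. With $h=r_n^{1/\beta}$, $h'=r_n^{1/a}$ and $k$ as in Theorem 1(c),*
$$\sup_{P\in\mathcal P_\sigma}P\big(\|\hat m-m\|>Cr_n\big)\le2n^{-2}.$$

*(ii) Suppose that $D>2$ or $\sigma\ge\delta_n$. Then, with the infimum taken over all estimators,*
$$\inf_{\tilde m}\sup_{P\in\mathcal P_\sigma}P\big(\|\tilde m-m\|\ge cr_n\big)\longrightarrow1.$$

*(iii) If $D=2$, the conclusion of (ii) holds for every $\sigma$ when $\delta_n$ is replaced by $\delta_n(\log n)^{-5/2}$ in (5).*

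If $\kappa_1\ge1$, then $D>2$ except when $\kappa_1=\alpha=\gamma=1$, and that case is covered by (iii).

**Remark 1.** If $\log n=o(n\phi(h))$, then $\ell\le2\log n$ and Theorem 1(a) gives
$$\|\hat m-m\|=O(h^\beta)+O_{a.co.}\left(\sqrt{\frac{\log n}{n\,\phi(h)}}\right).$$
This needs two moments, no entropy condition and no assumption on the surrogate. The proof is valid for any $\beta>0$. By (3), the stochastic term of (1) exceeds this one by a factor of at least $c\,\phi(b)^{-1/2}\to\infty$.

**Remark 2.** Theorem 2 with $N=n$ gives the best rate available from the validation sample alone. If $\sigma>0$ is fixed and $\alpha\le\beta$, further surrogates do not improve it. They help when $\sigma$ is small or when the link is smoother in $x$ than $m$. The first gain stops at $\sigma\asymp\delta_n$, even if $Y$ is an exact function of $(X,\tilde Y)$.

## 4. Examples

**Corollary 1** (fractal-type covariates). *Suppose that (H5) holds with $\phi(r)=c_1r^\kappa$ and that $\mu(S_{\mathcal F})>0$. Then Theorem 2 applies with $\kappa_1=\kappa$, and $r_n$ is of the order (2).*

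*Proof.* A ball of small radius $r$ that meets $S_{\mathcal F}$ has measure at most $Cr^\kappa$, which gives (H6). It remains to solve (4) and (5). ■

**Table 1.** Minimax rates for $\kappa=2$ and $\alpha=\gamma=1$, with logarithms omitted.

| $\beta$ | $\sigma$ | Validation sample alone | With surrogates | Sufficient $N$ |
|---|---|---|---|---|
| $1$ | $1$ | $n^{-1/4}$ | $n^{-1/4}$ | $n$ |
| $1$ | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{4/3}$ |
| $1$ | $\le n^{-1/3}$ | $n^{-1/4}$ | $n^{-5/12}$ | $n^{5/3}$ |
| $1/2$ | $1$ | $n^{-1/6}$ | $n^{-1/4}$ | $n^{3/2}$ |

The bound (1) is always slower than the third column. In the last row, the root mean squared rate of [11] is $n^{-1/5}$, because the surrogate counts there as an extra dimension. Their lower bound does not conflict with Theorem 2, since their class imposes no bounds on the conditional density of $\tilde Y$. Under (H3) the extra dimension disappears at a fixed noise level, even in the uniform norm.

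**Corollary 2** (exponential-type covariates). *Suppose that (H1) holds with $\phi(r)=\exp(-C_1r^{-\kappa})$, and that $\mu(B(x_0,r))\le\exp(-c_1r^{-\kappa})$ for some $x_0\in S_{\mathcal F}$ and all small $r$. For all $\alpha,\beta,\gamma\in(0,1]$ and $\sigma\in[0,1]$, put*
$$r_n^*=(\log N)^{-\beta/\kappa}+(\log n)^{-a/\kappa}.$$
*Then $\|\hat m-m\|=O_{a.co.}(r_n^*)$ for suitable bandwidths, and $\inf_{\tilde m}\sup_{\mathcal P_\sigma}P(\|\tilde m-m\|\ge cr_n^*)\ge\frac12-o(1)$.*

The proof is at the end of Section 6. Logarithmic rates for complete data are known from Mas [18] and Meister [19]. Corollary 2 applies with $\kappa=2$ to Brownian motion in the uniform metric, with $S_{\mathcal F}$ the Cameron–Martin unit ball [20]. There $\psi_{S_{\mathcal F}}(r)\asymp1/r$, so condition (H5b) of [1] fails.

Some questions remain open. The tuning uses the parameters of the model, and we do not treat their data-driven choice. We do not determine the exact rate when $\alpha>\beta$, $\gamma<1/2$ and $N$ is moderate, nor when $D\le2$ and $\sigma<\delta_n$.

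## 5. Proof of Theorem 1

The balls $B(z,h)$, $z\in\mathcal Z$, are disjoint. Hence (H1) and the conditions on $\ell$ give
$$|\mathcal Z|\le1/\phi(h),\qquad n_1\asymp n/\ell,\qquad N_1\asymp N/\ell,\qquad N_1\phi(h)\to\infty.\tag{8}$$

Fix $z\in\mathcal Z$ and a block, whose units we number $1,\dots,N_1$. Put $B=B(z,h)$, $B'=B(z,h')$, $p=\mu(B)$ and $p'=\mu(B')$. Both balls lie in $S^{\eta/2}_{\mathcal F}$. Let $\mathcal E=\{K\ge N_1p/2\}$. By Chebyshev's inequality,
$$P(\mathcal E^c)\le4/(N_1p)\to0.\tag{9}$$
On $\mathcal E$, put $w_i^0=\mathbb 1_B(X_i)/K$ and write $T_{\mathcal A}(z)-m(z)=E_1+E_2+E_3$, where
$$E_1=\sum_iw_i^0Z_i-m(z),\qquad E_2=\sum_i(w_i-w_i^0)Z_i,\qquad E_3=T_{\mathcal A}(z)-\sum_iw_iZ_i .$$
The sums run over the whole block, unobserved responses included. In Lemmas 1–3, expectations are conditional on the pilot sample.

**Lemma 1.** *Under (H1)–(H2), $\mathbb E[E_1^2\mathbb 1_{\mathcal E}]\le C\big(h^{2\beta}+1/(N_1p)\big)$.*

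*Proof.* Given the covariates, the mean of $E_1$ is at most $Lh^\beta$ in absolute value and its variance is at most $L^2/K$. ■

**Lemma 2.** *If $h'=h$, then $E_2=0$. Under (H1)–(H4),*
$$\mathbb E[E_2^2\mathbb 1_{\mathcal E}]\le C\big(h'^{2\alpha}+J^{-2\gamma}+1/(N_1p)\big).$$

*Proof.* If $h'=h$, then $w_i=w_i^0$. In general, both systems of weights give mass $K_I/K$ to $B'\times I$. The oscillation of $g$ on $B'\times(I\cap[0,1])$ is at most $L((2h')^\alpha+J^{-\gamma})$, so this quantity bounds the absolute value of the mean of $E_2$ given the $W_i$.

Both systems are nonnegative, sum to one and are bounded by $1/K$. The conditional variance is therefore at most $2\sigma^2\sum_i(w_i-w^0_i)^2\le4/K$. ■

For a pair $(W,Z)$ independent of the pilot sample, define
$$\Gamma(B)=\mathbb E\big[(Z-\hat g(W))^2\mid X\in B,\ \text{pilot sample}\big].$$
By (H2) and the truncation, $\Gamma(B)$ and $\Gamma(B')$ are at most $4L^2$.

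**Lemma 3.** *Assume (H1)–(H2), and either $h'=h$ or (H3). Then*
$$\mathbb E[E_3^2\mathbb 1_{\mathcal E}]\le C\,\frac{\Gamma(B)+\Gamma(B')}{n_1p'}.$$

*Proof.* Put $R_i=Z_i-\hat g(W_i)$, $U_i=w_iR_i\mathbb 1_{\mathcal E}$ and $c_i=(N_1/n_1)\mathbb 1_{\{i\in V\}}-1$. Then $E_3\mathbb 1_{\mathcal E}=\sum_ic_iU_i$. The $U_i$ are exchangeable, $\sum_ic_i=0$ and $\sum_ic_i^2\le N_1^2/n_1$. Consequently
$$\mathbb E[E_3^2\mathbb 1_{\mathcal E}]=\big(\mathbb EU_1^2-\mathbb EU_1U_2\big)\sum_ic_i^2\le\frac{2N_1^2}{n_1}\,\mathbb EU_1^2\le\frac{8}{n_1p^2}\,\mathbb E\big[(Kw_1)^2R_1^2\big].\tag{10}$$
If $h'=h$, then $Kw_1=\mathbb 1_B(X_1)$ and the result follows.

Otherwise, condition on unit 1, with $W_1\in B'\times I$. Let $p_I=P(W\in B\times I)$, $p'_I=P(W\in B'\times I)$ and $\pi_I=p_I/p'_I$. Then
$$Kw_1=\frac{\mathbb 1_B(X_1)+\nu}{1+\nu'},\qquad \nu'\sim\mathrm{Bin}(N_1-1,p'_I),\qquad \nu\mid\nu'\sim\mathrm{Bin}(\nu',\pi_I).$$
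By (H3), $p_I\le Lp/J$ and $p'_I\ge p'/(LJ)$. Since $J\le2N_1p$,
$$\pi_I\le L^2\frac p{p'},\qquad \mathbb E\frac1{1+\nu'}\le\frac1{N_1p'_I}\le2L\frac p{p'}.$$
Using $\mathbb E[\nu^2\mid\nu']\le\pi_I^2\nu'^2+\pi_I\nu'$, we obtain
$$\mathbb E[(Kw_1)^2\mid W_1,Z_1]\le2\big(\mathbb 1_B(X_1)+\pi_I\big)\mathbb E\frac1{1+\nu'}+2\pi_I^2\le C\frac p{p'}\mathbb 1_B(X_1)+C\frac{p^2}{p'^2}.$$
Also $w_1=0$ when $X_1\notin B'$. Thus $\mathbb E[(Kw_1)^2R_1^2]\le C(p^2/p')(\Gamma(B)+\Gamma(B'))$, and (10) concludes the proof. ■

Call an event *negligible* if its probability is $O(n^{-t})$ for every $t>0$, uniformly over the laws, points and balls considered.

**Lemma 4.** *In case (c), there is $C$ such that $\{\Gamma(B)>C(\sigma^2+\delta_n^2)\}$ is negligible. The same holds for $B'$.*

*Proof.* Fix $x\in S^{\eta/2}_{\mathcal F}$ and put
$$e(x)=\int_0^1\big(\hat g(x,s)-g(x,s)\big)^2ds,\qquad H=\delta_n^{1/\alpha}.$$
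By (6), $k\ge n^c$. By (4) and (H5), the number of pilot covariates in $B(x,H)$ is binomial with mean at least $2k$. It is smaller than $k$ with probability at most $e^{-k/4}$.

We may therefore condition on pilot covariates for which the $k$ neighbours of $x$ lie in $B(x,H)\subset S^\eta_{\mathcal F}$. Their surrogates are then independent, with densities at least $1/L$ on $[0,1]$.

Let $\Delta(s)$ be the distance from $s$ to the nearest of these surrogates. Let $\lambda_i$ be the length of the set of $s\in[0,1]$ for which unit $i$ is selected. Truncation does not increase the error, so
$$e(x)\le3L^2\delta_n^2+3L^2\int_0^1\Delta(s)^{2\gamma}ds+3\sum_i\lambda_i\xi_i^2.\tag{11}$$

*The second term.* We have $P(\Delta(s)>r)\le e^{-kr/L}$. Put $\varepsilon=k^{-7/8}$. A union bound over a grid of mesh $\varepsilon/2$ shows that $\{\max_s\Delta(s)>\varepsilon\}$ is negligible.

The variable $F=\int_0^1\min(\Delta(s),\varepsilon)^2ds$ has mean at most $2L^2/k^2$. It changes by at most $4\varepsilon^3$ when one surrogate is moved. The bounded differences inequality [21] gives
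$$P(F>\mathbb EF+k^{-2})\le\exp\left(-\frac{2k^{-4}}{k(4\varepsilon^3)^2}\right)=\exp(-k^{1/4}/8).$$
Outside a negligible event, Jensen's inequality now yields $\int\Delta^{2\gamma}\le F^\gamma\le Ck^{-2\gamma}\le C\delta_n^2$.

*The third term.* Condition also on surrogates with $\max\Delta\le\varepsilon$. Then $\sum\lambda_i=1$ and $\sum\lambda_i^2\le2\varepsilon$. For independent centred variables and $j\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum U_i\|_{L^j}\le C_j(\sum\|U_i\|_{L^j}^2)^{1/2}$. By (H4), it follows that
$$\Big\|\sum_i\lambda_i\big(\xi_i^2-\mathbb E[\xi_i^2\mid W_i]\big)\Big\|_{L^j}\le C_j'\,\sigma^2\varepsilon^{1/2}.$$
As $j$ is arbitrary, $\{\sum\lambda_i\xi_i^2>3\sigma^2\}$ is negligible.

By (11), the event $\Omega_x=\{e(x)>C(\sigma^2+\delta_n^2)\}$ is negligible for a suitable $C$. Since $e(x)\le4L^2$, Fubini's theorem and Markov's inequality give
$$P\left(\int e(x)\mathbb 1_{\Omega_x}\,\mu(dx\mid B)>\delta_n^2\right)\le4L^2\delta_n^{-2}\sup_xP(\Omega_x).$$
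This event is negligible by (6). Finally, (H3) and (H4) give $\Gamma(B)\le2\sigma^2+L\int e(x)\,\mu(dx\mid B)$. The argument for $B'$ is identical. ■

*End of the proof.* Consider the event that $\Gamma(B)+\Gamma(B')\le C\tau^2$ for every $z\in\mathcal Z$. It is certain in cases (a) and (b). In case (c), $|\mathcal Z|$ is at most polynomial in $n$, so Lemma 4 gives it probability at least $1-n^{-2}$. Condition on a pilot sample in this event.

Let $t_n$ be the bracket in (7). By Lemmas 1–3, (8), (9) and Markov's inequality, each block satisfies
$$P\big(|T_{\mathcal A}(z)-m(z)|>Ct_n\big)\le1/4.$$
The blocks are independent. By Hoeffding's inequality, at least half of them fail with probability at most $e^{-q/8}\le(\phi(h)/n)^2$. A union bound and (8) give $\max_{z\in\mathcal Z}|\hat m(z)-m(z)|\le Ct_n$ with probability at least $1-n^{-2}$. By maximality of $\mathcal Z$, $|m(x)-m(z(x))|\le L(2h)^\beta$ on $S_{\mathcal F}$. This proves (7). ■

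## 6. Proof of Theorem 2

### The upper bound

By (6) and (H5), $\phi(h)\ge n^{-C}$, so $\ell\asymp\log n$. By (5) and the monotonicity of $\phi$,
$$\frac{\ell}{N\phi(h)}\le Cu_n^2,\qquad \frac{(\sigma+\delta_n)^2\,\ell}{n\phi(h')}\le Cv_n^2 .$$
If $\alpha\le\beta$, then $\Lambda=0$. Otherwise $h'^\alpha=r_n$, and each of the two other conditions in (i) gives $(\ell/(N\phi(h)))^\gamma\le Cr_n$. Theorem 1(c) proves (i).

### Reduction of the lower bound

Write $\delta,u,v$ for $\delta_n,u_n,v_n$. Put $\bar\delta=\delta$ for (ii) and $\bar\delta=\delta(\log n)^{-5/2}$ for (iii), so that $v$ is defined with $\bar\delta$ in both cases.

By (6), there is $R=n^{-c}$ exceeding $u^{1/\beta}$, $v^{1/a}$ and $\delta^{1/\alpha}$. By (H6), there are $z_1,\dots,z_M\in S_{\mathcal F}$ with $M\ge n^{c'}$, $c'>0$, and pairwise distances greater than $4R$. The balls $O_j=B(z_j,2R)$ are disjoint and lie in $S^\eta_{\mathcal F}$.

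For $\rho\le R$ and $\omega\in\{0,1\}^M$, put
$$f_\omega(x)=\sum_j\omega_j\big(1-d(x,z_j)/\rho\big)_+ .$$
At most one term is nonzero at each point, so the sum is also a maximum. Hence
$$|f_\omega(x)-f_\omega(x')|\le\min\big(1,d(x,x')/\rho\big).\tag{12}$$
For $t\le1$, the function $\rho^tf_\omega$ is therefore Hölder with constant 1 for every exponent in $(0,t]$.

We work with a Poisson$(2n)$ number of pairs $(W,Z)$ and an independent Poisson$(2N)$ number of observations of $W$. With probability tending to one, these contain a sample of the original type. It is thus enough to prove the lower bound in this experiment.

The affinity of two laws is $\mathrm{Aff}(Q,Q')=\int\sqrt{dQ\,dQ'}$. It is multiplicative over products and does not decrease when data are discarded. It also satisfies Le Cam's inequality $\int\min(dQ,dQ')\ge\frac12\mathrm{Aff}(Q,Q')^2$ [22, Lemma 2.3].

**Lemma 5.** *Let a random element of $\mathcal P_\sigma$ be built from independent pairs $(\omega_j,\zeta^j)$, where $\omega_j$ is a fair bit and $\zeta^j$ is auxiliary. Suppose that the law of $(\tilde Y,Z)$ given $X=x$ depends only on $(\omega_j,\zeta^j)$ for $x\in O_j$, and is fixed outside these balls. Suppose also that $m(z_j)=m_0+\epsilon\,\omega_j$ for fixed $m_0$ and $\epsilon>0$.*

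*Let $Q_{j0},Q_{j1}$ be the laws, given $\omega_j=0,1$, of the data with covariate in $O_j$. If $\mathrm{Aff}(Q_{j0},Q_{j1})\ge M^{-1/4}$ for all $j$, then*
$$\inf_{\tilde m}\sup_{P\in\mathcal P_\sigma}P(\|\tilde m-m\|\ge\epsilon/2)\to1.$$

*Proof.* An error smaller than $\epsilon/2$ identifies $\omega$. The pairs formed by $\omega_j$ and the data in $O_j$ are independent, and the remaining data are independent of them. The posterior of $\omega$ is therefore a product, and the probability of identifying $\omega$ is at most
$$\prod_j\Big(1-\tfrac12\int\min(dQ_{j0},dQ_{j1})\Big)\le\big(1-\tfrac14M^{-1/2}\big)^M\to0.\qquad■$$

In each of three cases we use a parameter $\theta\in(0,1/2]$, obtain $\epsilon\ge\theta r_n/6$, and prove
$$\mathrm{Aff}(Q_{j0},Q_{j1})\ge\exp\big(-C\theta^2\log n-o(1)\big),\tag{13}$$
with $C$ independent of $\theta$. A small fixed $\theta$ and Lemma 5 then give (ii) and (iii).

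Let $\zeta$ have density $f_\zeta(y)=\cos^2(\pi y/2)$ on $[-1,1]$. The function $\sqrt{f_\zeta}$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Therefore
$$1-\mathrm{Aff}(\zeta,\zeta+t)=\tfrac12\int\Big(\sqrt{f_\zeta(y-t)}-\sqrt{f_\zeta(y)}\Big)^2dy\le\min(1,2t^2).\tag{14}$$

### Case 1: $u\ge v$

Take $\rho=u^{1/\beta}$ and $Z=\tilde Y$. Given $X=x$, let $\tilde Y$ have density $1+\theta uf_\omega(x)(2s-1)$ on $[0,1]$. Then $g(x,s)=s$, $\xi=0$ and $m=\frac12+\frac16\theta uf_\omega$. By (12), the law belongs to $\mathcal P_\sigma$.

We have $\sqrt{1+y}\ge1+y/2-y^2/2$ for $|y|\le1$. Given the covariates, each observation in $B(z_j,\rho)$ thus contributes a factor at least $1-\theta^2u^2$ to the affinity. Their number is Poisson with mean at most $CN\phi(\rho)$. The affinity is therefore at least $\exp(-C\theta^2u^2N\phi(\rho))$, and (5) gives (13).

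### Case 2: $u<v$ and $\sigma\ge\bar\delta$

Take $\rho=v^{1/a}$. Let $\tilde Y$ be uniform and independent of $X$, and let $Z=\theta vf_\omega(X)+\sigma\zeta$, with an independent copy of $\zeta$ for each unit. Then $m=g=\theta vf_\omega$, and the law belongs to $\mathcal P_\sigma$ by (12).

Only validated units are informative. By (14), the affinity is at least $\exp(-Cn\phi(\rho)\theta^2v^2/\sigma^2)$. Since $n\phi(\rho)v^2\le2\sigma^2\log n$, we obtain (13).

### Case 3: $u<v$ and $\sigma<\bar\delta$

Here the responses are noiseless, and the signal is hidden by a random link. Two close design points see almost the same value of the link, so randomness is needed at every scale. The next lemma controls the effect of close pairs.

**Lemma 6.** *Let $\Pi$ be a Poisson process with finite nonatomic intensity $\lambda$, and let $U_1,U_2$ be measurable with values in $[0,1]$. Put*
$$F(\Pi)=\prod_{w\in\Pi}\Big[(1-U_1(w))\prod_{w'\in\Pi\setminus\{w\}}(1-U_2(w,w'))\Big].$$
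*Then $\mathbb EF(\Pi)\ge\exp\big(-\int U_1\,d\lambda-\iint U_2\,d\lambda\,d\lambda\big)$.*

*Proof.* Let $\Pi_t$ have intensity $t\lambda$, and put $\Phi(t)=\mathbb EF(\Pi_t)>0$. Differentiating the Poisson series gives
$$\Phi'(t)=\int\mathbb E\big[F(\Pi_t\cup\{w\})-F(\Pi_t)\big]\lambda(dw).$$
With $\bar U(w,w')=U_2(w,w')+U_2(w',w)$,
$$F(\Pi_t\cup\{w\})\ge F(\Pi_t)\Big(1-U_1(w)-\sum_{w'\in\Pi_t}\bar U(w,w')\Big).$$
The Mecke formula [23, Theorem 4.1] states that $\mathbb E\sum_{w'\in\Pi_t}H(w',\Pi_t)=t\int\mathbb EH(w',\Pi_t\cup\{w'\})\lambda(dw')$ for measurable $H\ge0$. Adding a point does not increase $F$, so
$$\mathbb E\Big[F(\Pi_t)\sum_{w'\in\Pi_t}\bar U(w,w')\Big]\le t\,\Phi(t)\int\bar U(w,w')\lambda(dw').$$
Hence $(\log\Phi)'(t)\ge-\int U_1-2t\iint U_2$. Integrate over $[0,1]$, using $\Phi(0)=1$. ■

*Step 1: the random link.* Take $\rho=v^{1/a}$, and let $\tilde Y$ be uniform and independent of $X$. For $l\ge0$ put
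$$\varepsilon_l=2^{-l}\delta,\qquad \rho_l=\varepsilon_l^{1/\alpha},\qquad J_l=\lceil4\varepsilon_l^{-1/\gamma}\rceil,\qquad A_l=\frac{c_0\,\varepsilon_l}{(l+1)^2}.$$
Let $\mathcal N_{jl}$ be a maximal subset of $B(z_j,\rho)$ with pairwise distances greater than $\rho_l/4$. It is finite by (H5). For $y\in\mathcal N_{jl}$, put
$$\chi_{ly}(x)=\min\big\{1,(2-4d(x,y)/\rho_l)_+\big\}.$$
This function equals 1 on $B(y,\rho_l/4)$ and vanishes outside $B(y,\rho_l/2)\subset O_j$.

At a given level, at most $C$ of these functions are nonzero at any point. Indeed, the corresponding balls $B(y,\rho_l/8)$ are disjoint and lie in a ball of radius $2\rho_l$ around one of their centres, so (H5) bounds their number.

Let $\langle s\rangle$ be the distance from $s$ to $\mathbb Z$. For $i\in\mathbb Z/J_l\mathbb Z$, put
$$t_{li}(s)=\big(1-J_l\langle s-i/J_l\rangle\big)_+,\qquad b_{li}=t_{li}-t_{l,i+2}.$$
Each $b_{li}$ has integral zero over $[0,1]$, is $2J_l$-Lipschitz, and vanishes outside an arc of length $4/J_l$ of $\mathbb R/\mathbb Z$. At each $s$, at most four of the $b_{li}$ are nonzero, and one of them is at least $1/2$.

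Call the products $\chi_{ly}(x)b_{li}(s)$ the *bumps of level $l$*, and put
$$d_*\big((x,s),(x',s')\big)=\max\big\{d(x,x')^\alpha,\langle s-s'\rangle^\gamma\big\}.$$
By construction:

(P1) At each point of $B(z_j,\rho)\times[0,1]$ and for each $l$, some bump of level $l$ is at least $1/2$.

(P2) If a bump of level $l$ is nonzero at $w$ and at $w'$, then $d_*(w,w')\le\varepsilon_l$.

With independent copies $\zeta^j_{lyi}$ of $\zeta$, independent of $\omega$, set
$$G(x,s)=\sum_j\sum_{l\ge0}A_l\sum_{y\in\mathcal N_{jl}}\sum_i\zeta^j_{lyi}\,\chi_{ly}(x)\,b_{li}(s),\qquad Z=\theta vf_\omega(X)+G(X,\tilde Y).$$
By bounded overlap, the level $l$ part of $G$ is bounded by $CA_l$. Its increments are at most
$$CA_l\Big(\min\big\{1,d(x,x')/\rho_l\big\}+\min\big\{1,J_l|s-s'|\big\}\Big)\le\frac{Cc_0}{(l+1)^2}\big(d(x,x')^\alpha+|s-s'|^\gamma\big).$$
Fix $c_0$ so small that $|G|\le1$ and $G$ has Hölder constant at most 1, for all values of the coefficients. Since $\int_0^1G(x,s)\,ds=0$, we have $m=\theta vf_\omega$. Also $\xi=0$. Every such law belongs to $\mathcal P_\sigma$.

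*Step 2: one free coefficient for each observation.* The non-validated data carry no information. Fix $j$ and let $\Pi$ be the set of validated points $W$ in $O_j\times[0,1]$. It is a Poisson process with intensity $\lambda=2n\,\mu\otimes ds$ on this set. Put $\mathcal T=B(z_j,\rho)\times[0,1]$, so that $\lambda(\mathcal T)\le Cn\phi(\rho)$.

For $w\in\Pi\cap\mathcal T$, let $l(w)$ be the least $l\ge0$ such that $d_*(w,w')>\varepsilon_l$ for all other $w'\in\Pi$. It is almost surely finite. Using (P1), select by a fixed rule a bump of level $l(w)$ that is at least $1/2$ at $w$. By (P2), this bump vanishes at every other point of $\Pi$. In particular, distinct points select distinct bumps.

Add all unselected coefficients to the data, which can only decrease the affinity. The joint law of $\Pi$ and these coefficients does not depend on $\omega_j$. Given them, the responses at points outside $\mathcal T$ are known and do not depend on $\omega_j$. The responses at the points $w\in\Pi\cap\mathcal T$ are independent, of the form
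$$\text{known term}+\omega_js_w+A'_w\zeta_w,\qquad 0\le s_w\le\theta v,\quad A'_w\ge A_{l(w)}/2,$$
where the $\zeta_w$ are independent copies of $\zeta$. By (14),
$$\mathrm{Aff}(Q_{j0},Q_{j1})\ge\mathbb E\prod_{w\in\Pi\cap\mathcal T}\big(1-e_{l(w)}\big),\qquad e_l=\min\big(1,8\theta^2v^2/A_l^2\big).\tag{15}$$

*Step 3: close pairs.* Define
$$U_1(w)=e_0\mathbb 1_{\mathcal T}(w),\qquad U_2(w,w')=\mathbb 1_{\mathcal T}(w)\sum_{l\ge1}e_l\,\mathbb 1\{\varepsilon_l<d_*(w,w')\le\varepsilon_{l-1}\}.$$
If $l(w)=0$, then $U_1(w)=e_{l(w)}$. If $l(w)\ge1$, a point $w'$ of $\Pi\setminus\{w\}$ nearest to $w$ for $d_*$ satisfies $U_2(w,w')=e_{l(w)}$. The product in (15) is therefore at least the variable $F(\Pi)$ of Lemma 6.

For $w\in\mathcal T$, (H5) and (4) give
$$\lambda\{w':d_*(w,w')\le\varepsilon_l\}\le Cn\,\phi(\varepsilon_l^{1/\alpha})\,\varepsilon_l^{1/\gamma}\le C\,2^{-lD}.$$
Lemma 6 yields
$$-\log\mathrm{Aff}(Q_{j0},Q_{j1})\le Cn\phi(\rho)\sum_{l\ge0}2^{-lD}\min\Big(1,\frac{\theta^2v^2}{\delta^2}\,4^l(l+1)^4\Big).\tag{16}$$
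Recall that $n\phi(\rho)v^2\le2\bar\delta^2\log n$ in the present case.

If $D>2$, the series $\sum_l2^{-l(D-2)}(l+1)^4$ converges, and (16) is at most $C\theta^2\log n$.

If $D=2$, the levels $l\le\log_2n$ contribute at most $C\theta^2(\bar\delta/\delta)^2(\log n)^6=C\theta^2\log n$. The other levels contribute at most $Cn\sum_{l>\log_2n}4^{-l}=O(1/n)$.

This proves (13) and completes the proof of Theorem 2. ■

### Proof of Corollary 2

Take $h=C_2(r_n^*)^{1/\beta}$ and $h'=C_2(r_n^*)^{1/a}$, with $C_2=(2C_1)^{1/\kappa}$. Then $\phi(h)\ge N^{-1/2}$, $\phi(h')\ge n^{-1/2}$ and $\ell\le C(\log n)^{a/\beta}$. In Theorem 1(b), every term containing $\ell$ is $O(n^{-c})$. Moreover $h^\beta\le Cr_n^*$, and either $h'=h$ or $h'^\alpha\le Cr_n^*$. This gives the upper bound.

For the lower bound, use the two laws of Case 1 with the single centre $x_0$, the radius given by $c_1\rho^{-\kappa}=2\log N$, and $\rho^\beta$ in place of $u$. The two original samples can be coupled to agree unless some covariate falls in $B(x_0,\rho)$, which has probability at most $1/N$. The two values of $m(x_0)$ differ by $c(\log N)^{-\beta/\kappa}$.

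Likewise, use the two laws of Case 2 with $c_1\rho^{-\kappa}=2\log n$ and $\rho^a$ in place of $v$. The samples can be coupled to agree unless a validated covariate falls in the ball, which has probability at most $1/n$. The two values of $m(x_0)$ differ by $c(\log n)^{-a/\kappa}$.

For each pair, any estimator errs by at least half the difference with probability at least $\frac12-o(1)$ under one of the two laws. Choosing the pair with the larger difference finishes the proof. ■
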